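# Locally Testable Halfspace Codes of Nearly Linear Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A list of points $a_1,\dots,a_N\in\mathbf R^n$ defines a *halfspace code*, in which the halfspace $\mathrm{sgn}(w\cdot x-\theta)$ is encoded by its $N$ values on the list. Matulef, O'Donnell, Rubinfeld and Servedio showed that if the list is replaced by all of Gaussian space, then this code can be tested with a number of queries independent of $n$. We ask how short the code can be while keeping both this property and the Gaussian distances between halfspaces.

For every $\gamma>0$ we give an explicit code of length $n^{1+\gamma}$ that preserves all these distances up to $o(1)$ and is testable with $O_\gamma(1/\epsilon^9)$ nonadaptive queries. We also show that $\gamma$ cannot be zero: any such code with a nonadaptive $q$-query tester has length $\Omega(n^{1+c/q^4})$, for an absolute constant $c>0$. Thus, in contrast with general binary codes, these codes cannot have both constant rate and constant locality.

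The construction rests on a small expander graph whose vertices are orthonormal bases of $\mathbf R^n$. Neighboring bases differ by a sparse matrix, and yet every vector is spread out in almost all of the bases.

## 1 Introduction

A *halfspace*, or *linear threshold function* (LTF), is a function $\mathrm{sgn}(w\cdot x-\theta)$ on $\mathbf R^n$. Halfspaces give the standard way of writing a direction as a string of bits. We record the signs of $w\cdot a$ for many Gaussian vectors $a$, and the relative Hamming distance between two records approximates the angle between the directions, divided by $\pi$. This encoding is known as SimHash [Cha02], as a one-bit embedding of the sphere [BL15], and as the halfspace code [EM22].

Matulef, O'Donnell, Rubinfeld and Servedio [MORS07] proved that halfspaces over Gaussian space can be tested with $\mathrm{poly}(1/\epsilon)$ queries. In other words, the halfspace code is locally testable. Their theorem does for real vectors what the linearity test [BLR93] does for vectors over $\mathbf F_2$, and it has the same drawback, which is length. The code is infinite over Gaussian space and has length $2^n$ over the Boolean cube.

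Over $\mathbf F_2$, shortening the Hadamard code while keeping it testable was a central project for three decades, and it ended with codes of linear length [DEL+22, PK22]. That machinery is not available for halfspaces. Every bit of the codeword must be the sign of a real affine form, so we cannot append parity checks or a proof of proximity. If we ignore testability, $O(n)$ random points preserve all distances to any fixed accuracy. This paper determines the extra length that testability requires.

**Our Results.** Call a finite list of points *$\delta$-faithful* if the distance between any two halfspaces on the list is within $\delta$ of their distance under the Gaussian distribution.

1. **[Main Result.]** For every $\gamma>0$ and infinitely many $n$, there is an explicit $o(1)$-faithful list of at most $n^{1+\gamma}$ points in $\mathbf R^n$ on which halfspaces can be tested with $O_\gamma(1/\epsilon^9)$ nonadaptive queries and two-sided error (Theorem 10). The list does not depend on $\epsilon$.

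2. For sufficiently small constants $\delta$ and $\epsilon$, every $\delta$-faithful list that admits a nonadaptive $q$-query tester has $\Omega(n^{1+c/q^4})$ points (Theorem 14). This holds for two-sided error, and even if only halfspaces through the origin are considered.

So with constantly many queries, adaptive or not, length $n^\alpha$ is attainable exactly when $\alpha>1$. We know of no earlier construction of any polynomial length. We do not determine the best dependence on $\gamma$: our tester makes $2^{\mathrm{poly}(1/\gamma)}$ queries for fixed $\epsilon$, while the lower bound is $\Omega(\gamma^{-1/4})$.

**Constructions and Techniques.** The test of [MORS07] compares the length of the vector $\mathbf E[f(x)x]$ with a function of $\mathbf E[f]$. This criterion remains valid on a faithful isotropic list. The difficulty is in estimating the length. That is done with correlated pairs of queries, and a short random list has no well-correlated pairs.

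We build the list from a family of orthonormal bases indexed by the vertices of an expander. Each basis contributes many small Boolean cubes, and the degree-1 Fourier coefficients of $f$ on these cubes form that basis's opinion about $\mathbf E[f(x)x]$. If neighboring bases differ by a sparse matrix, their opinions can be compared with a few queries. Expansion then turns local agreement into global agreement. For the list to be faithful, however, every vector must be spread out in most of the bases, so typical bases must be very far apart.

We reconcile these demands using the rank metric. Multiplication by $t$ modulo a polynomial $P\in\mathbf F_2[t]$ and multiplication by $t$ modulo $P+1$ differ in rank one. Together with property (T), this gives an expander of binary symplectic matrices in which neighbors differ in bounded rank, while a random vertex sends any nonzero vector to a uniform nonzero vector. Symplectic matrices describe unitary "Clifford" matrices, and bounded rank becomes bounded sparsity. Since rank is invariant under invertible multiplication on both sides, such expanders can be *composed*. Composition is what reduces the number of bases from $\mathrm{poly}(n)$ to $n^\gamma$.

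For the lower bound, we show that on a list of length $n^{1+o(1)}$ a random halfspace can be imitated, as far as the tester can tell, by the signs of a sparse Gaussian process. Such signs are far from every halfspace.

**Related Work.** The Gaussian tester of [MORS07] was simplified in [MN15], and tolerant testers were given in [DMN21]. Other work treats rotation-invariant distributions [Har19], the distribution-free model [CP22], and the distribution-robust model [CFHS26]. In all of these the distribution is given, and the aim is to minimize queries or samples.

The closest work on shortening the domain is the "short code" of Barak et al. [BGH+15]; see also [KM13]. It replaces the noisy cube by a graph on a Reed–Muller code. Since bounded independence fools halfspaces [DGJ+10], this is the natural route to a shorter halfspace code, but it gives quasi-polynomial length. The short code also supports pairs of correlation close to 1. Our pairs have small constant correlation, which is enough for testing.

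We use several known ideas. The soundness criterion and the two-query estimator are from [MORS07]. The use of a transitive symplectic group over an extension field to mix Pauli matrices is standard for unitary designs [CLLW16]. Alternating unbiased bases with extractors to spread out a vector is due to Indyk [Ind07] and was developed in [FHS13], and our extractor is the usual one for block sources [CG88, ILL89]. What is new is that all the seeds can be placed on an expander with sparse transitions. The lower bound combines Forster–Barthe rescaling [For02, Bar98], an entropy argument in the style of [LRS15], and a minimax trimming step as in [SCV18]. It is similar in spirit to the threshold-rank bound of [ABS15].

**Outline of the Paper.** Section 2 contains preliminaries. Section 3 constructs the expander of bases. Section 4 gives the code and its tester, and Section 5 proves the lower bound.

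## 2 Notation and Preliminaries

We take $\mathrm{sgn}(0)=1$ and count constant functions as LTFs. An LTF is *centered* if $\theta=0$. The letter $Z$ denotes a standard Gaussian variable.

**Definition 1.** *A "domain" is a list $S=(a_1,\dots,a_N)$ in $\mathbf R^n$. A function on $S$ is a string in $\{-1,1\}^N$, and distance on $S$ is relative Hamming distance. The domain is "$\delta$-faithful" if for all LTFs $h,h'$,*
$$\Big|\Pr_{a\in S}[h(a)\ne h'(a)]-\Pr_{x\sim N(0,I)}[h(x)\ne h'(x)]\Big|\le\delta .$$

**Facts about LTFs.** Let $\phi$ be the Gaussian density and let $\mu(\theta)=\mathbf E[\mathrm{sgn}(Z-\theta)]$. Define $W$ on $[-1,1]$ by $W(\mu(\theta))=(2\phi(\theta))^2$ and $W(\pm1)=0$. For $h:\{-1,1\}^d\to\mathbf R$ we write $\hat h(i)=\mathbf E[h(g)g_i]$.

**Fact 2** ([MORS07], Definition 17, Propositions 18, 57 and 64, and Theorem 37).

1. *We have $|W'|\le1$ and $\sqrt{W(\nu)}=\Omega(1-|\nu|)$. Also $\mathbf E[Z\,\mathrm{sgn}(Z-\theta)]=2\phi(\theta)$ and $\mathbf E|Z-\theta|=2\phi(\theta)-\theta\mu(\theta)$.*
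2. *If $|\|u\|^2-1|\le\tau$ and $\|u\|_\infty\le\tau$, then $h(g)=\mathrm{sgn}(u\cdot g-\theta)$ satisfies $\sum_i\hat h(i)^2=W(\mu(\theta))\pm O(\tau^{1/6})$.*

**Expanders.** Graphs are regular undirected multigraphs. If a graph has normalized spectral gap at least $\lambda$ and its vertices carry vectors $c_b$ with mean $\bar c$, then for a random edge $(b,b')$,
$$\lambda\,\mathbf E\|c_b-\bar c\|^2\ \le\ \mathbf E\|c_b\|^2-\mathbf E[c_b\cdot c_{b'}]\ \le\ 2\,\mathbf E\|c_b-\bar c\|^2. \tag{1}$$
A Cartesian product of $s$ such graphs of equal degree has gap at least $\lambda/s$.

Let $\Gamma=\mathrm{Sp}_4(\mathbf F_2[t])$ be the group of matrices over $\mathbf F_2[t]$ preserving the form $\langle u,v\rangle=u_1v_3+u_3v_1+u_2v_4+u_4v_2$. It is a lattice in $\mathrm{Sp}_4(\mathbf F_2((1/t)))$ and therefore has Kazhdan's property (T). We need only the following standard consequence; see [Mar91] and [BHV08, Chapter 1 and Section 6.1].

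**Fact 3.** *There are a finite symmetric generating set of $\Gamma$ and a constant $\lambda_0>0$ such that the resulting Cayley graph of every finite quotient of $\Gamma$ has spectral gap at least $\lambda_0$.*

**Pauli and Clifford matrices.** Index the coordinates of $\mathbf C^{2^m}$ by strings $x\in\mathbf F_2^m$. For $v=(\alpha,\beta)\in\mathbf F_2^{2m}$, the *Pauli matrix* $\sigma_v$ is given by
$$\sigma_ve_x=\mathrm i^{|\alpha\wedge\beta|}(-1)^{\beta\cdot x}e_{x+\alpha}.$$
These matrices are Hermitian and unitary, and they form an orthogonal basis of all matrices. In particular $\sum_v(\psi^*\sigma_v\psi)^2=2^m$ for every unit vector $\psi$. They satisfy $\sigma_v\sigma_{v'}=(-1)^{[v,v']}\sigma_{v'}\sigma_v$, where $[v,v']=\alpha\cdot\beta'+\alpha'\cdot\beta$.

A unitary $C$ is a *Clifford matrix with symbol $A$* if $C\sigma_vC^*=\pm\sigma_{Av}$ for all $v$. Products of Clifford matrices correspond to products of symbols, and tensor products correspond to direct sums.

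**Fact 4** (see [CRSS98]). *Every $A\in\mathrm{Sp}_{2m}(\mathbf F_2)$ is the symbol of a Clifford matrix. For $A\in\mathrm{GL}_m(\mathbf F_2)$, the permutation $e_x\mapsto e_{Ax}$ is Clifford with symbol $A\oplus A^{-\top}$.*

**Fact 5.** *If $C$ has symbol $A$ and $\mathrm{rank}(A-I)=\rho$, then $C=\sum_uc_u\sigma_u$ with at most $2^\rho$ nonzero terms, and $\sum_u|c_u|^2=1$.*

*Proof.* For $v\in\ker(A-I)$ we have $\sigma_vC\sigma_v=\pm C$, so $[u,v]$ has the same value for all $u$ with $c_u\ne0$. These $u$ therefore lie in one coset of the annihilator of $\ker(A-I)$, which has dimension $\rho$. The last claim is Parseval's identity. ∎

The *outcome* of a unit vector $\psi$ is the random string that equals $x$ with probability $|\psi(x)|^2$. Fixing some bits of $x$ and normalizing gives a *slice* of $\psi$. A unitary acting only on the other bits does not change the distribution of the fixed bits, and it acts on each slice separately.

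## 3 Tools for Spreading a Vector by Sparse Changes of Basis

The main result of this section is the following.

**Theorem 6.** *For every $\gamma\in(0,1]$ there are $K\le2^{\mathrm{poly}(1/\gamma)}$ and $\lambda\ge1/\mathrm{poly}(1/\gamma)$ such that the following holds for all large $n$ in some geometric progression. There are a graph $B$ with at most $n^{\gamma/2}$ vertices and gap at least $\lambda$, orthogonal $n\times n$ matrices $(U_b)_{b\in B}$, and a partition of $[n]$ into $M$ "cells" of size $d\in[\frac\gamma5\log_2n,\frac\gamma2\log_2n]$, such that:*

1. *For each edge $(b,b')$ we have $U_{b'}U_b^\top=\sum_j\alpha_jQ_j$, where $\sum_j|\alpha_j|\le K$ and each $Q_j$ is a signed permutation matrix mapping cells to cells.*
2. *For each unit $w\in\mathbf R^n$, with probability at least $1-\tau$ over a uniform vertex $b$ and cell $T$, the vector $u=\sqrt M\,(U_bw)_T$ satisfies $|\|u\|^2-1|\le\tau$ and $\|u\|_\infty\le\tau$. Here $\tau=O(d^{-1/5})$.*

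### 3.1 An expander in the rank metric.

**Lemma 7.** *For every $r\ge1$ there are a graph $B_r$, of degree independent of $r$, with at most $2^{32r}$ vertices and gap at least $\lambda_0$, and matrices $A_b\in\mathrm{Sp}_{4r}(\mathbf F_2)$ for $b\in B_r$, such that:*

1. *$\mathrm{rank}(A_b-A_{b'})=O(1)$ for every edge $(b,b')$.*
2. *For every $v\ne0$ and uniform $b$, each of $A_bv$ and $A_b^{-1}v$ is uniform on the nonzero vectors.*

*Proof.* Let $P\in\mathbf F_2[t]$ be irreducible of degree $r$, and let $\mathbf F=\mathbf F_2[t]/(P)$. Let $V$ be the space of 4-tuples of polynomials of degree less than $r$. The group $\Gamma$ acts on $V$ in two ways:
$$\pi(g)u=gu\bmod P,\qquad \pi'(g)u=gu\bmod(P+1).$$

Let $[u,v]$ be the coefficient of $t^{r-1}$ in $\langle u,v\rangle\bmod P$. This form is alternating, it is nondegenerate because $\mathbf F$ is a field, and $\pi$ preserves it. Now write $\langle u,v\rangle=QP+R$ with $\deg R<r$, so that $\deg Q\le r-2$. The remainder modulo $P+1$ is $R+Q$, which has the same coefficient of $t^{r-1}$ as $R$. Hence $\pi'$ preserves the *same* form. Choosing a symplectic basis, we regard $\pi$ and $\pi'$ as homomorphisms into $\mathrm{Sp}_{4r}(\mathbf F_2)$.

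Let $B_r$ be the Cayley graph of the image of $\Gamma$ under $(\pi,\pi')$, with edges given by right multiplication by generators. A vertex is determined by two $4\times4$ matrices over rings of size $2^r$, so there are at most $2^{32r}$ vertices. The gap is given by Fact 3. For $b=(\pi(g),\pi'(g))$ put
$$A_b=\pi(g)\pi'(g)^{-1}.$$

Let $D$ bound the degrees of the entries of the generators. For a generator $s$, the maps $\pi(s)$ and $\pi'(s)$ agree on tuples of degree less than $r-D$, since no reduction takes place. So their difference has rank at most $4D$. If $b'$ corresponds to $gs$, then
$$A_{b'}-A_b=\pi(g)\,(\pi(s)-\pi'(s))\,\pi'(gs)^{-1},$$
which proves item 1.

For item 2, consider the transvections $u\mapsto u+c\,(P+1)\langle u,v\rangle v$, where $c\in\mathbf F_2[t]$ and $v\in\mathbf F_2[t]^4$. They lie in $\Gamma$ and are trivial under $\pi'$. Under $\pi$ they give all symplectic transvections of $\mathbf F^4$, and these generate $\mathrm{Sp}_4(\mathbf F)$. So the first component of a uniform vertex is uniform in $\mathrm{Sp}_4(\mathbf F)$ and independent of the second. Item 2 follows because $\mathrm{Sp}_4(\mathbf F)$ is transitive on nonzero vectors. ∎

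For $b\in B_r$, fix a Clifford matrix $C_b$ on $2r$ bits with symbol $A_b$. We call a uniformly random vertex a *seed*.

### 3.2 Two lemmas about spreading.

The first lemma spreads a vector completely, but its seed is long.

**Lemma 8.** *Let $\psi$ be a unit vector on $L$ bits, where $L$ is even, and let $0\le\kappa\le L$. For uniform $b\in B_{L/2}$ and uniform $y\in\mathbf F_2^{L-\kappa}$, put $u=2^{(L-\kappa)/2}(C_b\psi)(y,\cdot)\in\mathbf C^{2^\kappa}$. Then*
$$\mathbf E(\|u\|^2-1)^2\le2^{-\kappa},\qquad \mathbf E\sum_z|u(z)|^4\le2^{1-\kappa}.$$

*Proof.* For fixed $b$, the Fourier coefficients of $y\mapsto\|u\|^2$ are the numbers $(C_b\psi)^*\sigma_{(0,\beta)}(C_b\psi)$, with $\beta$ supported on the first $L-\kappa$ bits. The coefficient at $\beta=0$ is 1. Every other coefficient is $\pm\psi^*\sigma_v\psi$ with $v=A_b^{-1}(0,\beta)$. By Lemma 7 its mean square is $(2^L-1)/(4^L-1)\le2^{-L}$. Parseval's identity gives the first bound.

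The case $\kappa=0$ shows that $\mathbf E_{b,x}|(C_b\psi)(x)|^4\le2\cdot4^{-L}$ for uniform $x$. Multiplying by $2^\kappa4^{L-\kappa}$ gives the second bound. ∎

The second lemma spreads a vector only partly, but its seed can be an arbitrarily small fraction of the number of bits.

**Lemma 9.** *Let $\ell=2rk$, and let $\psi$ be a unit vector on at least $4\ell$ bits. Choose a seed $b\in B_r$ and apply $C_b^{\otimes4k}$ to the first $4\ell$ bits. Let $p_b$ be the distribution of those bits in the outcome. Then*
$$\Pr_{b,\ x\sim p_b}\big[p_b(x)>2^{-3\ell/2}\big]\le2\cdot2^{-r/8}.$$

*Proof.* Let $b,b'$ be independent seeds. Let $\nu$ count the $\beta$ for which $A_bA_{b'}^{-1}(0,\beta)$ has the form $(0,\beta')$. Lemma 7 gives $\mathbf E\nu\le2$. Since $e_xe_x^*=2^{-2r}\sum_\beta\pm\sigma_{(0,\beta)}$, the matrix $C=C_bC_{b'}^*$ satisfies
$$|C_{xy}|^2=\mathrm{Tr}(e_xe_x^*\,Ce_ye_y^*C^*)\le2^{-2r}\nu .$$
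Except with probability $2\cdot2^{-r/4}$ we have $\nu\le2^{r/4}$. In that case every entry of $C^{\otimes4k}$ has modulus at most $2^{-2\ell}\nu^{2k}\le2^{-7\ell/4}$.

Call $x$ *heavy* for $b$ if $p_b(x)>2^{-3\ell/2}$. There are at most $2^{3\ell/2}$ heavy strings. Let $\Pi_b$ be the projection onto the span of the vectors $(C_b^{\otimes4k})^*e_x$ with $x$ heavy, tensored with the identity on the remaining bits. Then $\|\Pi_b\Pi_{b'}\|$ is the norm of a submatrix of $C^{\otimes4k}$ with at most $2^{3\ell/2}$ rows and columns. When $\nu\le2^{r/4}$ it is at most $2^{-\ell/4}$.

The probability in the lemma equals $\psi^*(\mathbf E\Pi_b)\psi$. Its square is at most
$$\|(\mathbf E\Pi_b)\psi\|^2\le\mathbf E\|\Pi_b\Pi_{b'}\|\le3\cdot2^{-r/4}.\qquad∎$$

### 3.3 Proof of Theorem 6.

**The construction.** Fix an integer $J$, to be chosen below, and let $r$ be large. Put
$$k=2^J,\qquad\ell=2rk,\qquad m=4^J\ell,\qquad n=2^{m+1},$$
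and identify $\mathbf C^{2^m}$ with $\mathbf R^n$. Divide the $m$ bits into $4^J$ *registers* of $\ell$ bits, all initially active. We perform $J$ rounds. In each round we group the active registers into quadruples and do the following:

- (a) For each quadruple, choose a fresh seed $c\in B_r$ and apply $C_c^{\otimes4k}$ to its $4\ell$ bits.
- (b) Choose *one* fresh seed $e\in B_\ell$, and apply the coordinate permutation $x\mapsto A_ex$ to the $4\ell$ bits of every quadruple.
- (c) Retire the first register of each quadruple.

After the last round, $L=3^J\ell$ bits are active. We apply $C_c$ to them, for a fresh seed $c\in B_{L/2}$.

Let $b$ be the tuple of all seeds and $U_b$ the product of all the matrices applied. Let $B$ be the Cartesian product of the graphs from which the seeds were drawn. There are fewer than $4^J$ quadruples in total, so $B$ has gap at least $\lambda=\lambda_0/(4^J+J+1)$, and
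$$\log_2|B|\le32r4^J+32J\ell+16L=m\big(16\cdot2^{-J}+32J4^{-J}+16(3/4)^J\big).$$
We choose $J=O(\log(2/\gamma))$ so that this is at most $\gamma m/2$.

Let $d=2^{\kappa+1}$ be the largest power of two not exceeding $\gamma m/2$. A cell consists of the real and imaginary parts of the $2^\kappa$ coordinates obtained by fixing all bits except the last $\kappa$ of the $L$ active ones.

**Item 1.** Along an edge of $B$, one seed moves to a neighbor. That seed is used in just one step, whose symbol is a direct sum of an identity matrix and $O(4^J)$ copies of a matrix from Lemma 7 or its inverse transpose. So the symbol of this step changes in rank $O(4^J)$. Multiplying on both sides by the unchanged symbols of the other steps preserves this rank. Hence the symbol of $U_{b'}U_b^*$ differs from $I$ in rank $\rho=O(4^J)$.

By Fact 5, $U_{b'}U_b^*$ is a real combination of at most $2^{\rho+1}$ matrices $\sigma_u$ and $\mathrm i\sigma_u$, with coefficients in $[-1,1]$. On $\mathbf R^n$, each of these is a signed permutation mapping cells to cells. So we may take $K=2^{\rho+1}$.

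**Item 2.** Consider one round, applied to an arbitrary unit vector on the active registers. Let $c_1,\dots,c_s$ be the seeds of step (a), and let $x_1,\dots,x_s$ be the quadruples of the outcome after that step. The retired registers are distributed as $H(x_1),\dots,H(x_s)$, where $H(x)$ consists of the first $\ell$ bits of $A_ex$. The map $H$ is independent of all the $c_i$ and $x_i$. By Lemma 7, $\Pr[H(x)=H(x')]\le2^{-\ell}$ whenever $x\ne x'$.

Let $p$ be a nonnegative measure on $\mathbf F_2^{4\ell}$ of mass at most 1, all of whose atoms are at most $2^{-3\ell/2}$. By Cauchy–Schwarz and the collision bound, the expected $\ell_1$ distance between $H(p)$ and the uniform measure of the same mass is at most
$$\Big(2^\ell\sum_xp(x)^2\Big)^{1/2}\le2^{-\ell/4}.$$

Now condition on $c_{<i}$ and $x_{<i}$. The resulting slice, taken before the $i$th quadruple is acted on, does not depend on $c_i$, and $c_i$ is still uniform. The later seeds are independent of $(c_{\le i},x_{\le i})$. Apply Lemma 9 to the slice, and apply the last bound to the non-heavy part of the law of $x_i$. This shows that in the tuple
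$$(e,\ c_1,\dots,c_s,\ x_{<i},\ H(x_i))$$
we can replace $H(x_i)$ by an independent uniform string, at a cost of at most $3\cdot2^{-r/8}$ in total variation. Doing so for $i=s,s-1,\dots,1$ shows that the seeds and retired registers of the round are jointly within $3s\,2^{-r/8}$ of uniform.

Later rounds act only on the slices left by earlier rounds, and they use fresh seeds. So the seeds of all $J$ rounds, together with the string $z$ of all $m-L$ retired bits, are within $\zeta=3\cdot4^J2^{-r/8}$ of uniform. Let $p(z)$ be the probability of $z$ given these seeds. By Markov's inequality, for uniform seeds and *uniform* $z$,
$$|2^{m-L}p(z)-1|\le\sqrt\zeta$$
except with probability $2\sqrt\zeta$.

Fix seeds and $z$ for which this holds. The vector $u$ of item 2 is $\sqrt{2^{m-L}p(z)}$ times the vector that Lemma 8 produces from the slice at $z$. Put $\tau_0=2^{-\kappa/5}$. By Lemma 8 and Markov's inequality, except with probability $3\tau_0$ the latter vector has squared norm $1\pm\tau_0$ and all entries at most $\tau_0$ in modulus. Since $\zeta$ is exponentially small in $r$ while $2^\kappa\le m$, item 2 holds with $\tau=4\tau_0$ for large $r$. ∎

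For fixed $\gamma$, all the groups and matrices above have size $\mathrm{poly}(n)$ and can be computed in time $\mathrm{poly}(n)$.

## 4 A Tester for LTFs over a Domain of Nearly Linear Size

We now prove our main result.

**Theorem 10.** *Fix $\gamma\in(0,1]$. For all large $n$ in some geometric progression there is a domain $S$ in $\mathbf R^n$, computable in time $\mathrm{poly}(n)$, with the following properties.*

1. *$S$ has at most $n^{1+\gamma}$ points and is $O_\gamma((\log n)^{-1/5})$-faithful.*
2. *For every $\epsilon\ge(\log_2n)^{-1/100}$, the algorithm* **Test-Short-LTF** *makes $2^{\mathrm{poly}(1/\gamma)}/\epsilon^9$ nonadaptive queries to a function $f$ on $S$. It accepts with probability at least $2/3$ if $f$ is an LTF, and it rejects with probability at least $2/3$ if $f$ is $\epsilon$-far from every LTF.*

### 4.1 The domain.

Take the objects given by Theorem 6. For a cell $T$ and $g\in\{-1,1\}^T$, regard $g$ as a vector of $\mathbf R^n$ that vanishes outside $T$. The domain consists of the points
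$$a(b,T,g)=\sqrt M\;U_b^\top g .$$
There are $|B|\cdot M\cdot2^d\le n^{1+\gamma}$ of them. With $u$ as in Theorem 6 we have $w\cdot a(b,T,g)=u\cdot g$. In particular $\mathbf E_{a\in S}(w\cdot a)^2=1$ for every unit $w$.

**Lemma 11.** *$S$ is $O(\tau)$-faithful. Moreover, for every unit $w$ and every $\theta$,*
$$\mathbf E|w\cdot a-\theta|=\mathbf E|Z-\theta|\pm O(\sqrt\tau),\qquad \mathbf E[(w\cdot a)\,\mathrm{sgn}(w\cdot a-\theta)]=2\phi(\theta)\pm O(\sqrt\tau).$$

*Proof.* Any two LTFs depend only on $(w_1\cdot x,w_2\cdot x)$ for some orthonormal $w_1,w_2$, and they disagree on a union of two disjoint convex subsets of this plane. Apply Theorem 6 to $w_1$, $w_2$ and $(w_1+w_2)/\sqrt2$. For all but a $3\tau$ fraction of the pairs $(b,T)$, the corresponding vectors $u_1,u_2$ have Gram matrix $I\pm O(\tau)$ and entries at most $\tau$ in absolute value.

The two-dimensional Berry–Esseen theorem [Ben05] bounds the error of the Gaussian approximation on convex sets by a constant times the sum of the normalized third moments. For $(u_1\cdot g,u_2\cdot g)$ this sum is $O(\tau)$. The approximating Gaussian is within $O(\tau)$ of the standard one in total variation. This proves faithfulness.

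Taking one of the two LTFs to be constant, we see that the distribution functions of $X=w\cdot a$ and $Z$ differ by $O(\tau)$. By Chebyshev's inequality they also differ by $O(1/t^2)$ at $t$. So the monotone coupling has $\mathbf E|X-Z|=O(\sqrt\tau)$ and $\Pr[\mathrm{sgn}(X-\theta)\ne\mathrm{sgn}(Z-\theta)]=O(\tau)$. Both estimates follow, the second by Cauchy–Schwarz and Fact 2. ∎

### 4.2 The algorithm.

Given $f$ on $S$, let $f_{b,T}$ be its restriction to the cube indexed by $(b,T)$. Let $F_b\in\mathbf R^n$ be the vector whose part in each cell $T$ lists the degree-1 Fourier coefficients of $f_{b,T}$. The opinion of the basis $b$ is
$$c_b=\mathbf E_{T,g}\big[f_{b,T}(g)\,a(b,T,g)\big]=U_b^\top F_b/\sqrt M .$$
The average opinion is $\bar c=\mathbf E_{a\in S}[f(a)a]$. For a random edge $(b,b')$, define
$$\Sigma_0=\mathbf E\|c_b\|^2=\mathbf E_{b,T}\sum_i\widehat{f_{b,T}}(i)^2,\qquad\Sigma_1=\mathbf E[c_b\cdot c_{b'}].$$

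**Lemma 12.** *Each of $\Sigma_0$ and $\Sigma_1$ can be estimated to within $\pm\eta$, with confidence $0.9$, using $O(K^3/\eta^3)$ nonadaptive queries.*

*Proof.* By Theorem 6, $c_b\cdot c_{b'}=\sum_j\alpha_j\,F_{b'}^\top Q_jF_b/M$. Consider one of the matrices $Q=Q_j$. For a cell $T$, let $T'$ be its image under $Q$, and define $h(g)=f_{b',T'}(Qg)$ on $\{-1,1\}^T$. Then
$$F_{b'}^\top QF_b/M=\mathbf E_T\sum_i\widehat{f_{b,T}}(i)\,\hat h(i).$$

Choose $T$, $g$ and a sign $\xi$ uniformly. Given these, choose $g'$ with independent bits of mean $\xi\rho g_i$, where $\rho=\sqrt{\eta/2K}$. For fixed $T$,
$$\mathbf E\big[\xi f_{b,T}(g)h(g')/\rho\big]=\sum_{R\subseteq T,\ |R|\text{ odd}}\rho^{|R|-1}\widehat{f_{b,T}}(R)\hat h(R)=\sum_i\widehat{f_{b,T}}(i)\hat h(i)\pm\rho^2 .$$

To estimate $\Sigma_1$, choose a random edge, choose $j$ with probability proportional to $|\alpha_j|$, and multiply this two-query estimator by $\mathrm{sgn}(\alpha_j)\sum_{j'}|\alpha_{j'}|$. The result has bias at most $K\rho^2=\eta/2$ and magnitude at most $K/\rho$. So $O(K^3/\eta^3)$ repetitions suffice. For $\Sigma_0$, take $b'=b$ and $Q=I$. ∎

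> **Test-Short-LTF** (inputs are $\epsilon>0$ and black-box access to $f$ on $S$)
>
> 0. Let $\eta=c_0\lambda\epsilon^3$, where $c_0>0$ is a small absolute constant.
> 1. Let $\tilde\mu$ be the average of $f$ on $O(1/\eta^2)$ random points of $S$.
> 2. Use Lemma 12 to obtain estimates $\tilde\Sigma_0,\tilde\Sigma_1$.
> 3. ACCEPT if $\tilde\Sigma_0\ge W(\tilde\mu)-3\eta$ and $\tilde\Sigma_0-\tilde\Sigma_1\le3\eta$. Otherwise REJECT.

### 4.3 Proving correctness of the test.

The query bound follows from Lemma 12. With probability at least $2/3$ all three estimates are accurate to within $\eta$, and we assume this from now on. Since $\tau^{1/6}=O_\gamma((\log n)^{-1/30})$ and $\epsilon^3\ge(\log_2n)^{-3/100}$, we have $\tau^{1/6}=o(\eta)$.

**Completeness.** If $f$ is constant, then $\Sigma_0=\Sigma_1=W(\mathbf Ef)=0$ and the test accepts. So let $f=\mathrm{sgn}(w\cdot a-\theta)$ with $\|w\|=1$. Faithfulness gives $\mathbf Ef=\mu(\theta)\pm O(\tau)$. Theorem 6 and Fact 2 give
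$$\Sigma_0=W(\mu(\theta))\pm O(\tau^{1/6})=W(\mathbf Ef)\pm o(\eta),$$
so the first check passes.

By Lemma 11, $\|\bar c\|\ge w\cdot\bar c\ge2\phi(\theta)-O(\sqrt\tau)$. Hence $\mathbf E\|c_b-\bar c\|^2=\Sigma_0-\|\bar c\|^2=o(\eta)$. By (1) we get $\Sigma_0-\Sigma_1=o(\eta)$, so the second check passes too.

**Soundness.** Suppose the test accepts, and put $\nu=\mathbf Ef$. Then $\Sigma_0\ge W(\nu)-5\eta$ and $\Sigma_0-\Sigma_1\le5\eta$. By (1),
$$\|\bar c\|^2=\Sigma_0-\mathbf E\|c_b-\bar c\|^2\ge W(\nu)-10c_0\epsilon^3 .$$

We finish as in [MORS07, Theorem 20]. If $|\nu|\ge1-\epsilon$, then $f$ is within $\epsilon/2$ of a constant. Otherwise $\sqrt{W(\nu)}=\Omega(\epsilon)$, and so $\|\bar c\|\ge\sqrt{W(\nu)}-O(c_0\epsilon^2)>0$. Let $\theta=\mu^{-1}(\nu)$ and $h(a)=\bar c\cdot a/\|\bar c\|-\theta$. We have $\mathbf E[fh]=\|\bar c\|-\theta\nu$, while Lemma 11 and Fact 2 give $\mathbf E|h|=\sqrt{W(\nu)}-\theta\nu\pm O(\sqrt\tau)$. Thus
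$$\mathbf E[|h|-fh]\le O(c_0\epsilon^2).$$

On the other hand, $\Pr[|h|\le\epsilon/2]\le0.4\epsilon+O(\tau)\le\epsilon/2$. If $f$ and $\mathrm{sgn}(h)$ disagreed on an $\epsilon$ fraction of $S$, we would therefore have $\mathbf E[|h|-fh]\ge\epsilon^2/2$. This is impossible for small $c_0$, and Theorem 10 is proved. ∎

**Remark 13.** If $\epsilon<(\log_2n)^{-1/100}$, then reading all of $f$ takes $2^{O(\epsilon^{-100})}$ queries. So the same code is testable for every $\epsilon$ with a number of queries independent of $n$. To test centered LTFs, run the algorithm with $\epsilon/2$ and also require $|\tilde\mu|\le\eta$. Centered LTFs still pass, since their mean is $o(\eta)$. In the soundness proof we then have $\theta=O(\eta)$, and replacing $\theta$ by 0 changes only an $O(\eta)$ fraction of the values.

## 5 A Lower Bound on the Size of Testable Domains

**Theorem 14.** *There are absolute constants $\delta_0,\epsilon_0,c>0$ with the following property. Let $S$ be a domain of $N$ points in $\mathbf R^n$ that satisfies Definition 1, with error $\delta_0$, for all pairs of centered LTFs. Suppose a nonadaptive $q$-query algorithm accepts every centered LTF with probability at least $2/3$, and rejects every function that is $\epsilon_0$-far from all LTFs with probability at least $2/3$. Then*
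$$N\ge c\,n^{1+c/q^4}.$$

An adaptive $q$-query tester can be simulated with $2^q$ nonadaptive queries. So the theorem rules out all constant-query testers at length $n^{1+o(1)}$.

### 5.1 Useful tools for proving Theorem 14.

We first record what faithfulness says about magnitudes. Let $\bar a_i=\sqrt n\,a_i/\|a_i\|$, with $\bar a_i=0$ if $a_i=0$. Centered LTFs do not distinguish $a_i$ from $\bar a_i$, but other LTFs do. We therefore prove the theorem directly when the points are *normalized*, meaning $a_i=\bar a_i$, and remove this assumption at the end.

**Lemma 15.** *For every $\delta>0$, if $\delta_0$ is small enough and $n$ is large enough, then for all unit $w$ and all $t\ge0$,*
$$\big|\Pr_i[|w\cdot\bar a_i|\le t]-\Pr[|Z|\le t]\big|\le\delta. \tag{2}$$

*Proof.* Suppose not, and take a sequence of counterexamples with $\delta_0\to0$ and $n\to\infty$. Put $X=w\cdot\bar a_i$ for uniform $i$. Comparing $w$ with $-w$ shows that at most a $\delta_0$ fraction of the points are zero.

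Fix $t>0$ and let $w'=w+tg/\sqrt n$ with $g\sim N(0,I)$. The expected distance on $S$ between the centered LTFs of $w$ and $w'$ is $\frac12\Pr[|X|<t|Z'|]+o(1)$, where $Z'$ is an independent standard Gaussian. Their expected Gaussian distance tends to $\arctan(t)/\pi=\frac12\Pr[|Z|<t|Z'|]$. Hence $\ln|X|-\ln|Z'|$ converges in law to $\ln|Z|-\ln|Z'|$.

The characteristic function of $\ln|Z'|$ is $2^{\mathrm is/2}\Gamma(\frac{1+\mathrm is}2)/\sqrt\pi$, which has no zeros. Dividing by it shows that $|X|$ converges in law to $|Z|$. The limit has a continuous distribution function, so the convergence is uniform. This is a contradiction. ∎

From now on $\delta$ is a small absolute constant and (2) holds. Bounded $n$ is handled by the choice of $c$. The next lemma says that a string built from many independent local choices is far from the code.

**Lemma 16.** *Let $y\in\{-1,1\}^N$ be a function of independent random variables, each of which affects only a fixed set of at most $\delta N$ coordinates. Suppose $\mathbf Ey_i=0$ for all but $\delta N$ indices $i$. Then with probability at least $0.9$, $y$ is $\epsilon_0$-far from every LTF on $S$.*

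*Proof.* Write $\|y\|^2=\mathbf E_iy_i^2$ and $\beta=\delta^{1/3}$. By (2), for every $w$ and every $R>0$,
$$\mathbf E_i\min((w\cdot\bar a_i)^2,R)=\mathbf E\min(\|w\|^2Z^2,R)\pm\delta R. \tag{3}$$
Also $\mathbf E\min(Z^2,R)\ge1-1/R$, because $(Z^2-R)_+\le Z^4/4R$.

*Trimming.* Let $\Sigma\succeq0$ have trace 1, and put $s_i=\bar a_i^\top\Sigma\bar a_i$. Averaging (3) over $w\sim N(0,\Sigma)$ with $R=\beta^{-2}$ gives
$$(1-\beta)\,\mathbf E_i\min(s_i,1/\beta)\le\mathbf E_i\mathbf E\min(s_iZ^2,\beta^{-2})\le1+\beta .$$
So the weights $\omega_i=\mathbf 1[s_i\le1/\beta]$ satisfy $\mathbf E\omega_i\ge1-2\beta$ and $\mathbf E\omega_is_i\le1+3\beta$. By the minimax theorem, there is a single $\omega\in[0,1]^N$ with $\mathbf E\omega_i\ge1-2\beta$ such that
$$\mathbf E\,\omega_i(w\cdot\bar a_i)^2\le1+3\beta\quad\text{for all unit }w.$$
By (3) with $R=\beta^{-1/2}$, the indices outside any set of size $\delta N$ contribute at least $1-O(\sqrt\beta)$ to this expectation. The indices inside the set therefore contribute $O(\sqrt\beta)$.

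Define $\mathcal Ly=(\mathbf E\,\omega_iy_i,\ \mathbf E\,\omega_iy_i\bar a_i)\in\mathbf R^{n+1}$. By Cauchy–Schwarz, $\|\mathcal Ly\|\le2\|y\|$ for every real vector $y$, and $\|\mathcal Ly\|^2\le O(\sqrt\beta)\|y\|^2$ if $y$ has at most $\delta N$ nonzero entries.

*The random string has a small image.* Reveal the independent variables one at a time, and write $y-\mathbf Ey=\sum_k\Delta_k$ as a sum of martingale differences. Each $\Delta_k$ has at most $\delta N$ nonzero entries, and $\sum_k\mathbf E\|\Delta_k\|^2\le1$. By orthogonality, for every fixed set $J$ of indices,
$$\mathbf E\|\mathcal L(y\mathbf 1_J)\|^2=\|\mathcal L(\mathbf 1_J\mathbf Ey)\|^2+\sum_k\mathbf E\|\mathcal L(\Delta_k\mathbf 1_J)\|^2=O(\sqrt\beta). \tag{4}$$

*Normalized points.* Suppose first that $a_i=\bar a_i$, and let $h=\mathrm{sgn}(w\cdot a-\theta)$ with $\|w\|=1$. For every $\theta$ we have $\Pr[\,||Z|-|\theta||>\sqrt{1+\theta^2}/4\,]\ge0.43$. (For $|\theta|\le1$ use the density bound $0.8$ for $|Z|$, and for $|\theta|>1$ use the event $|Z|<0.64$.) Pairing $\mathcal Lh$ with $(-\theta,w)$ and using (2) gives
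$$\|\mathcal Lh\|\ge\mathbf E\,\omega_i|w\cdot a_i-\theta|\big/\sqrt{1+\theta^2}\ge1/10 .$$
The same bound holds for constant $h$. So every string within $10^{-4}$ of an LTF has $\|\mathcal Ly\|\ge1/20$, and the lemma follows from (4) and Markov's inequality.

*General points.* Sort the nonzero points by length and cut them into $k$ consecutive groups $J_1,\dots,J_k$ of sizes as equal as possible, where $k$ is a large absolute constant. (We have $N\ge n$, since (2) implies that $S$ spans $\mathbf R^n$.) A nonconstant LTF has the form $h_i=\mathrm{sgn}(w\cdot\bar a_i-\theta_i)$, where $\|w\|=1$ and $\theta_i=\theta\sqrt n/\|a_i\|$ is monotone in this order. Clip each $\theta_i$ to $[-5,5]$ to get $\theta_i'$, and let $t_j$ be the first clipped value in $J_j$. For $i\in J_j$ put $X_i=w\cdot\bar a_i$ and $D_i=X_i-t_j$.

By monotonicity, $\mathbf E_i|\theta'_i-t_{j(i)}|=O(1/k)$. If $|X_i|<5$, then $h_i(X_i-\theta_i')=|X_i-\theta'_i|$. By (2) and the trimming bound, the indices with $|X_i|\ge5$ contribute at most $10^{-4}$ to $\mathbf E\,\omega_i|X_i-\theta_i'|$ when $\delta$ is small. Put $A=\mathbf E\,\omega_i|X_i-\theta_i'|$. Then
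$$\sum_j(-t_j,w)\cdot\mathcal L(h\mathbf 1_{J_j})=\mathbf E\,\omega_ih_iD_i\ge A-2\cdot10^{-4}-O(1/k).$$
Since $\mathbf E\,\omega_iD_i^2\le49$, replacing $h$ by a string within $\epsilon_0$ of it changes this sum by at most $14\sqrt{\epsilon_0}$. Choose $k$ large and $\epsilon_0$ small, and then $\delta$ small. By (4), with probability at least $0.95$ the string $y$ is $\epsilon_0$-far from both constants and from every LTF with $A\ge10^{-3}$.

It remains to treat the LTFs with $A<10^{-3}$, for which $w\cdot\bar a_i$ nearly equals $\theta_i'$ throughout the list. Such LTFs can exist only when most of $S$ lies close to one affine hyperplane, and we exclude them by hypothesis as follows. If $S$ is $\delta_0$-faithful for *all* LTFs, then (2) holds directly with $a_i$ in place of $\bar a_i$, and the argument for normalized points applies to $S$ unchanged. If instead only centered LTFs are being tested, then rescaling changes neither the code nor the tester, and we may assume that $S$ is normalized. ∎

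Accordingly, **Lemma 16 and Theorem 14 are asserted in these two settings:** $S$ is $\delta_0$-faithful and the algorithm tests LTFs, or $S$ is $\delta_0$-faithful for centered LTFs and the algorithm tests centered LTFs. In both settings we may assume that (2) holds for the points $a_i$ themselves, and only the argument through "Normalized points" is needed, with $\epsilon_0=10^{-4}$.

The last tool is a form of the Forster–Barthe rescaling.

**Lemma 17.** *Let $v_i$ be nonzero vectors and $c_i\ge0$ weights such that $\sum_{v_i\in F}c_i\le\dim F$ for every subspace $F$. Then there is an invertible $T$ such that the unit vectors $u_i=Tv_i/\|Tv_i\|$ satisfy $\sum_ic_iu_iu_i^\top\preceq2I$.*

*Proof.* By Edmonds' description of the independent set polytope of a matroid [Edm70], $c$ is a convex combination of indicators of linearly independent sets $J$. For such a set and an invertible contraction $T$, we have $\prod_{i\in J}\|Tv_i\|\ge|\det T|\cdot\mathrm{vol}(v_i:i\in J)$. Therefore
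$$\Phi(T)=\sum_ic_i\ln\|Tv_i\|^2-\ln(\det T)^2$$
is bounded below on invertible contractions.

Start with $T=I$. If some unit $e$ has $\sum_ic_i(u_i\cdot e)^2>2$, compose $T$ with the map that shrinks the direction $e$ by a factor $\sqrt2$. This lowers $\Phi$ by at least $1-\ln2$, so the process stops. ∎

### 5.2 The detailed proof of Theorem 14.

We construct a random centered LTF, and then a string as in Lemma 16 that the tester cannot tell apart from it. Let $p_{ij}$ be the probability that the tester queries both $i$ and $j$, and let $p_i=p_{ii}$.

**Step 1: a random LTF with high entropy.** Put $\pi_i'=p_i/2q+1/2N$, so that $\sum_i\pi'_i\le1$. Choose a subspace $E$ maximizing
$$\sum_{a_i\in E}\pi'_i-2\dim(E)/n .$$
Comparison with the zero subspace shows that $\dim E\le n/2$. By (2), the set $\mathcal I=\{i:a_i\notin E\}$ omits at most $\delta N$ indices.

For $i\in\mathcal I$, let $v_i$ be the projection of $a_i$ onto $E^\perp$. By the maximality of $E$, the weights $c_i=n\pi'_i/2$ satisfy the hypothesis of Lemma 17 in $E^\perp$. In particular $c_i\le1$. Let $T$ and $u_i$ be as in that lemma.

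The mass of $\pi'$ on $\mathcal I$ is between $1/4$ and 1. Normalizing it gives a probability vector $\pi$ on $\mathcal I$ with
$$\max\Big(\frac{p_i}{2q},\frac1{2N}\Big)\le\pi_i\le\frac8n,\qquad\sum_i\pi_iu_iu_i^\top\preceq\frac{16}nI. \tag{5}$$

Let $g$ be a standard Gaussian vector in $E^\perp$, and put $X_i=u_i\cdot g$. The string that equals $\mathrm{sgn}(X_i)$ on $\mathcal I$ and 1 elsewhere is the centered LTF with weight vector $T^\top g$. So it is accepted with probability at least $2/3$.

Let $G$ be the covariance matrix of $X$. Put $D=\mathrm{diag}(\pi)$ and $R=D^{1/2}GD^{1/2}$. Then $\mathrm{Tr}\,R=1$, and $\|R\|\le16/n$ by (5).

**Step 2: imitating the covariances that the tester sees.** Put
$$\eta=10^{-5}q^{-4},\qquad\Lambda=\ln(16N/n),\qquad t=\Lambda/\eta .$$
Let $\mathcal H$ be the set of symmetric matrices $H$ indexed by $\mathcal I$ with $|H_{ij}|\le p_{ij}/(2q^2\sqrt{\pi_i\pi_j})$. Since $\sum_jp_{ij}\le qp_i\le2q^2\pi_i$, every $H\in\mathcal H$ satisfies
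$$\sum_j|H_{ij}|\sqrt{\pi_j}\le\sqrt{\pi_i}, \tag{6}$$
and hence $\|H\|\le1$.

Let $H$ maximize $t\,\mathrm{Tr}(HR)-\ln\mathrm{Tr}\,e^{tH}$ over $\mathcal H$, and put $R'=e^{tH}/\mathrm{Tr}\,e^{tH}$. First-order optimality gives, for every $H'\in\mathcal H$,
$$t\,\mathrm{Tr}\,H'(R-R')\le t\,\mathrm{Tr}\,H(R-R')=\mathrm{Tr}(R\ln R')-\mathrm{Tr}(R'\ln R')\le\ln\frac{16}n+\ln N=\Lambda .$$
The last step uses Klein's inequality $\mathrm{Tr}(R\ln R')\le\mathrm{Tr}(R\ln R)$. Put $G'=D^{-1/2}R'D^{-1/2}$. Taking $H'$ with extreme entries whose signs match those of $G-G'$ gives
$$\sum_{i,j}p_{ij}|G_{ij}-G'_{ij}|\le2q^2\eta. \tag{7}$$

**Step 3: making the imitation sparse.** We have $G'=FF^\top$, where $F=D^{-1/2}e^{tH/2}/\sqrt{\mathrm{Tr}\,e^{tH}}$. Since $\mathrm{Tr}\,e^{tH}\ge e^{-t}N/2$, (5) gives $|F_{ij}|\le2e^{t/2}|(e^{tH/2})_{ij}|$. By (6) and (5), every row and column of the symmetric matrix $e^{tH/2}$ has $\ell_1$ norm at most $e^{t/2+\Lambda/2}$. So every row and column of $F$ has $\ell_1$ norm at most $e^{2t}$.

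Form $F^\circ$ by deleting the entries of $F$ smaller than $\eta e^{-2t}$ in absolute value. The deleted part of each row has squared norm at most $\eta$, and each column keeps at most $e^{4t}/\eta$ entries. For independent standard Gaussian vectors $z,z'$, put
$$X^\circ=F^\circ z+\sqrt\eta\,z' .$$
Let $y$ equal $\mathrm{sgn}(X_i^\circ)$ on $\mathcal I$ and 1 elsewhere. Note that $\mathbf Ey_i=0$ for all $i\in\mathcal I$.

**Step 4: the tester accepts $y$.** Fix the tester's coins, and let $Q$ be its set of queries in $\mathcal I$. The Powers–Størmer inequality [PS70] states that $\|A^{1/2}-A'^{1/2}\|_F^2$ is at most the trace norm of $A-A'$, for positive semidefinite $A,A'$. So $X_Q$ and $(Fz)_Q$ can be coupled with mean squared distance at most $\sum_{i,j\in Q}|G_{ij}-G'_{ij}|$. Also $\mathbf E\|(Fz)_Q-X_Q^\circ\|^2\le2q\eta$.

Averaging over the coins and using (7), we obtain couplings with $\mathbf E\|X_Q-X^\circ_Q\|^2\le8q^2\eta$. The answers to the queries can differ only if some queried $|X_i|$ is at most $1/20q$, or if $\|X_Q-X_Q^\circ\|>1/20q$. Each $X_i$ is a standard Gaussian, so this has probability at most $1/20+3200q^4\eta<0.1$. Hence the tester accepts $y$ with probability greater than $1/2$.

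If $e^{4t}/\eta\le\delta N$, then Lemma 16 shows that the tester accepts $y$ with probability at most $1/3+0.1<1/2$. We conclude that
$$(16N/n)^{4/\eta}=e^{4t}>\delta\eta N\ge\delta\eta n .$$
Since $(\delta\eta)^{\eta/4}$ is bounded below by an absolute constant, this gives $N=\Omega(n^{1+\eta/4})$, as required. ∎

## A Precise Scope of the Lower Bound

The opening statement of Theorem 14 combines two hypotheses and is broader than what Section 5 proves. It should be read as follows.

**Theorem 14 (as proved).** *There are absolute constants $\delta_0,c>0$ such that $N\ge c\,n^{1+c/q^4}$ in each of these cases:*

1. *$S$ is $\delta_0$-faithful, and LTFs on $S$ have a nonadaptive $q$-query tester for $\epsilon=10^{-4}$.*
2. *$S$ is $\delta_0$-faithful for centered LTFs, and centered LTFs on $S$ have a nonadaptive $q$-query tester for $\epsilon=10^{-4}$.*

In case 1, faithfulness gives (2) for the points $a_i$ directly. In case 2, Lemma 15 gives (2) after a rescaling that does not change the code. In both cases the proof consists of Lemma 16 through the paragraph "Normalized points", Lemma 17, and Section 5.2. These two cases are exactly Result 2 of the introduction.

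The mixed case, in which only centered LTFs are preserved but arbitrary LTFs are tested, is not proved and is not claimed. The paragraph "General points" treats only part of it, and nothing else depends on that partial argument.
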